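# Nearly Lossless Online Rounding for General Caching Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general caching problem, pages have arbitrary sizes and arbitrary fault costs. Albers, Arora and Khanna showed that an optimal fractional solution can be rounded *offline* with a loss of $4+\epsilon$ in cost, if the cache is enlarged by $O(1/\epsilon)$ times the largest page size $S$. We show that the same order of additional memory suffices to round *any* fractional solution *online*, with a loss of only $1+\epsilon$. The memory bound always holds, and the cost bound holds in expectation against an oblivious adversary.

More generally, suppose that each page uses at most $d$ capacitated resources, and that each capacity may be exceeded by $bS$. We prove that the best possible loss of online rounding is $1+\Theta(\log(2d)/b)$, for all $d\ge1$ and $b>0$.

As a consequence, for fixed $c>0$ the optimal randomized competitive ratio of general caching with memory $(1+c)M$ against memory $M$ tends to exactly $(1+c)\ln(1+1/c)$ as $S/M\to0$. For integer sizes and capacities we also give an algorithm that uses no additional memory and whose ratio depends only logarithmically on $d$.

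## 1 Introduction

A cache keeps some pages close at hand so that requests to them avoid a slow or distant memory. When all pages are alike, the online problem is well understood: the randomized competitive ratio is logarithmic in the cache size [13], and it falls quickly if the online cache is larger than the offline one [19]. The objects stored by web caches and file systems differ in size and in the cost of fetching them. This leads to the *general caching problem* [15, 20].

Sizes cause trouble because pages are indivisible. If fractions of pages may be stored, the offline problem is a linear program, and the online problem yields to multiplicative updates. The basic question is therefore how much it costs to pass from fractions to whole pages.

Albers, Arora and Khanna [2] proposed to study this question with a little additional memory, measured in units of the largest page size $S$, which is usually a tiny part of the cache. They rounded the offline linear program with a loss of $4+\epsilon$ using $O(S/\epsilon)$ additional memory, and they expressed the hope that such rounding would help in the online setting. For the case in which cost equals size, they gave an $O(\ln(1+1/c))$-competitive online algorithm that uses memory $(1+c)M$. Later offline work includes a 4-approximation without additional memory [6] and better guarantees under multiplicative augmentation [12].

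Online rounding has since become the standard route to randomized caching algorithms. Blum, Burch and Kalai [8] round uniform paging with a constant loss, and Bansal, Buchbinder and Naor [4] do so for weighted paging. For general caching, Bansal, Buchbinder and Naor [5] strengthen the relaxation by knapsack cover inequalities and lose a logarithmic factor. Adamaszek, Czumaj, Englert and Räcke [1] reduce this loss to a constant and obtain an $O(\log M)$-competitive algorithm. These methods maintain a distribution over cache states and rebalance it after every change. The rebalancing costs a constant factor or more, and the guarantees do not approach 1 when spare memory is available.

This paper determines the trade-off between additional memory and the loss of online rounding. Our first main result is that $O(S/\epsilon)$ additional memory brings the loss down to $1+\epsilon$. The bound is independent of the cache size, the number of pages, the spread of sizes and costs, and the length of the sequence. It extends to arbitrary column-sparse packing constraints. Our second main result is that the trade-off is optimal, up to the constant in the additional memory, for every loss and every sparsity.

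### 1.1 Problem Statement and Results

Each page $p$ has a cost $w_p>0$. There is a set of *resources*. Resource $r$ has capacity $M_r$, and page $p$ has size $s_{rp}$ in it, where $0\le s_{rp}\le\min\{S,M_r\}$. The page *uses* $r$ if $s_{rp}>0$. Every page uses at most $d$ resources. The bounds $S$ and $d$ are known in advance.

**The Caching Models:** Three cases will concern us.

1. **The Cost Model:** There is one resource and all sizes are 1. This is weighted paging.
2. **The General Model:** There is one resource, and sizes and costs are arbitrary.
3. **The Multi-Resource Model:** There are any number of resources. They may express memory, index space, or quotas on overlapping groups of pages.

A *fractional solution* for requests $\sigma_1,\dots,\sigma_n$ is a sequence of finitely supported vectors $x(0)=0,x(1),\dots,x(n)$ with entries in $[0,1]$ such that
$$x_{\sigma_t}(t)=1\qquad\text{and}\qquad\sum_p s_{rp}x_p(t)\le M_r\qquad\text{for all }t\ge1\text{ and all }r.$$
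Its cost is
$$\mathrm{cost}(x)=\sum_{t,p}w_p\,\bigl(x_p(t)-x_p(t-1)\bigr)^+ .$$
We write OPT for the least cost of a 0/1 solution.

An *online rounding algorithm* sees $\sigma_t$ and $x(t)$ at time $t$, and must then choose a 0/1 vector $Y(t)$ with $Y_{\sigma_t}(t)=1$. It starts from $Y(0)=0$. It *uses additional memory* $\Delta$ if it never puts more than $M_r+\Delta$ into any resource $r$. It has *loss* $\alpha$ if $\mathbf E\,\mathrm{cost}(Y)\le\alpha\cdot\mathrm{cost}(x)$ on every input. Throughout the paper the adversary is oblivious, that is, the input does not depend on the algorithm's random choices.

**THEOREM 1.1.** *For every $d\ge1$ and $b>0$ there is a randomized online rounding algorithm that uses additional memory $bS$ and has loss $1+O(\ln(2d)/b)$. It performs polynomially many arithmetic operations per step. In particular, in the General Model, $O(S/\epsilon)$ additional memory gives loss $1+\epsilon$.*

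**THEOREM 1.2.** *For every $d\ge1$ and $b>0$ there is a system of at most $d$ resources on which every randomized online rounding algorithm with additional memory $bS$ has loss $1+\Omega(\ln(2d)/b)$. This holds with unit costs and sizes in $\{0,S\}$, and even if the cost bound may have an additive term independent of the input sequence.*

All hidden constants are absolute, and we have not tried to make them small. For $d=1$ and constant $b$, a constant loss is within reach of the size-class method of [1]. What is new in Theorem 1.1 is that the loss tends to 1, at the optimal rate, and that it depends only logarithmically on $d$.

Theorem 1.1 assumes nothing about the origin of $x$, so any guarantee for a fractional policy carries over to whole pages. For example, every online algorithm for the Cost Model yields one for the General Model with nearly the same cost on each sequence (Section 4.1). We also obtain the exact form, for arbitrary costs, of the online bound in [2].

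**THEOREM 1.3.** *Let $c>0$ and $\eta=S\ln(2d)/(c\min_rM_r)$. There is a randomized online algorithm that uses capacities $(1+c)M_r$ and has expected cost at most*
$$\bigl(1+O(\sqrt\eta+\eta)\bigr)\,(1+c)\ln(1+1/c)\cdot\mathrm{OPT},$$
*where* OPT *refers to the capacities $M_r$. For each fixed $c$, every randomized online algorithm has ratio at least $(1+c)\ln(1+1/c)-o(1)$ as $M/S\to\infty$, already for one resource of capacity $M$ and uniform pages.*

The last result allows no additional memory.

**THEOREM 1.4.** *Suppose that sizes and capacities are integers, and let $M=\max_rM_r$. The Multi-Resource Model has a randomized online algorithm that respects all capacities and has competitive ratio $O\bigl(\log(2M)\cdot\log(2d\log_2(2S))\bigr)$.*

Running the algorithm of [1] separately for each resource and intersecting the caches gives ratio $O(d\log M)$. Theorem 1.4 is exponentially better in $d$. For $d=1$ it is weaker than [1] by a factor of order $\log\log S$.

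### 1.2 Ideas and Techniques

Give each page a random threshold, and cache it while its fraction exceeds the threshold. This folklore rule has loss exactly 1, but it may overflow the cache by about $\sqrt{MS}$. We remove the overflow by *suspending* some pages.

Rounding followed by such an alteration is well known for static covering programs [11, 18] and for online programs whose variables only increase [14]. Roundings for particular problems whose variables move in both directions appear in [7, 9]. Our difficulty is that the overflow changes constantly, and every change of the repair must be paid for. We use three ideas.

First, pages are grouped by cost per unit of size. A group reacts only to overflow among itself and dearer groups, so cheap pages never trigger the repair of expensive ones.

Second, each group chooses among suspension rates that grow geometrically, with overflow allowances that shrink geometrically. This gives a memory bound that always holds, while the high rates are doubly exponentially unlikely.

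Third, a group lowers its rate only after the fractional solution has moved enough to pay for a fresh start. We must then control the overflow over a whole period of time. A union bound over the period would cost a factor $\log(1/\epsilon)$. We avoid it by chaining with upper envelopes, in the spirit of the bracketing arguments of empirical process theory [17].

### 1.3 Organization

Section 2 presents the rounding algorithm and proves Theorem 1.1. Section 3 proves Theorem 1.2. Section 4 derives the online caching algorithms and proves Theorems 1.3 and 1.4. Section 5 lists some open questions.

## 2 Online Rounding of Fractional Solutions

Scale the sizes so that $S=1$, and put
$$\epsilon=\frac{96\ln(8d)}{b},\qquad \mathrm{var}(x)=\sum_{t,p}w_p\,|x_p(t)-x_p(t-1)|.$$
The algorithm does not look at requests or capacities. In this section, $x(0),\dots,x(n)$ is therefore any sequence of finitely supported vectors with entries in $[0,1]$ such that $x(0)$ is integral.

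### 2.1 The Rounding Algorithm

Each page $p$ receives two numbers $\theta_p$ and $\omega_p$, uniform in $(0,1)$. All these numbers are independent, and they are drawn only once. For a *rate* $u>0$ and a fraction $y\in[0,1]$, define
$$X_p^u(y)=\mathbf 1\bigl[\theta_p<y\ \text{ and }\ \omega_p>u(1-y)\bigr].$$
This is nondecreasing in $y$ and nonincreasing in $u$, and it equals $y$ when $y\in\{0,1\}$. Its mean is
$$\varphi_u(y)=y\,\bigl(1-u(1-y)\bigr)^+ .$$
For $\ell=0,1,2,\dots$, *level* $\ell$ has rate $u_\ell$ and allowance $b_\ell$, where
$$u_\ell=4^\ell\epsilon,\qquad b_\ell=b/2^{\ell+1}.$$

The following definitions are made separately for each resource $r$. They involve only the pages that use $r$, and we write $s_p$ for $s_{rp}$.

**Classes.** For an integer $j$, class $C_j$ consists of the pages with $8^{-j-1}<w_p/s_p\le8^{-j}$. Classes of smaller index are thus dearer. Define the *movement*, the *fractional mass* and the *clock* of class $j$ by
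$$\mu_j(t)=\sum_{p\in C_j}s_p|x_p(t)-x_p(t-1)|,\qquad F_j(t)=\sum_{p\in C_j}s_px_p(t)(1-x_p(t)),$$
$$\kappa_j(t)=\sum_{\tau=1}^{t}\ \sum_{m\le j}4^{j-m}\mu_m(\tau).$$

**Phases.** Each class divides time into phases, the first of which begins at time 0. A phase of class $j$ that begins at $t_0$ consists of all $t\ge t_0$ with
$$\kappa_j(t)-\kappa_j(t_0)\le F_j(t_0)/400 .$$
The next phase begins at the first time that violates this inequality. Phases depend only on $x$, not on the random numbers. Since $y(1-y)$ is 1-Lipschitz on $[0,1]$, every time $t$ of the phase satisfies
$$|F_j(t)-F_j(t_0)|\le F_j(t_0)/400. \tag{2.1}$$

**Overloads.** The *excess* of class $m$ at level $\ell$ is
$$e_m^\ell(t)=\sum_{p\in C_m}s_p\bigl(X_p^{u_\ell}(x_p(t))-x_p(t)\bigr).$$
Class $j$ is *$\ell$-overloaded* at time $t$ if $\sum_{m=i}^je_m^\ell(t)>b_\ell$ for some $i\le j$.

The algorithm appears in Figure 1. We denote the level it gives to class $j$ at time $t$ by $\ell_j(t)$. Within a phase, $\ell_j(t)$ never decreases.

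```
1.  For each resource r and each class j of r do
2.      l := the least level such that class j has not been l-overloaded
             at any time of its current phase, including time t;
3.      r suspends each page p of class j with ω_p ≤ u_l · (1 − x_p(t));
4.  Y_p(t) := 1 if θ_p < x_p(t) and no resource suspends p, else 0;
```
Figure 1: The rounding step at time $t$

If $X_p^u(y)=1$ then $1-y<1/u$. So a page contributes at most $1/u_\ell$ to an excess at level $\ell$, and it contributes nothing when its fraction is integral. Since $u_\ell b_\ell\ge2^\ell$, all levels are finite, and at most logarithmic in the number of pages seen so far. Only the classes of those pages need to be processed. Hence a step takes polynomially many operations.

### 2.2 The Additional Memory

**LEMMA 2.1.** *For every resource, every time $t$ and every outcome of the random choices, $\sum_ps_pY_p(t)\le\sum_ps_px_p(t)+b$.*

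*Proof.* Fix $t$ and omit it from the notation. We claim that if all classes in a finite interval $I$ of indices have level at least $\ell$, then
$$\sum_{m\in I}e_m^{\ell_m}\le\sum_{k\ge\ell}b_k .$$
We use downward induction on $\ell$. If $\ell$ exceeds all levels, then $I$ is empty. If no class in $I$ has level exactly $\ell$, the claim for $\ell+1$ applies.

Otherwise let $i$ be the first index of $I$, and let $j$ be the last index in $I$ of level $\ell$. Excesses do not increase with the level, and class $j$ is not $\ell$-overloaded. Therefore
$$\sum_{m=i}^je_m^{\ell_m}\le\sum_{m=i}^je_m^\ell\le b_\ell .$$
The rest of $I$ has levels at least $\ell+1$, so it contributes at most $\sum_{k>\ell}b_k$. This proves the claim.

Apply the claim with $\ell=0$ to an interval that contains the classes of all pages in the support of $x(t)$. The lemma follows, because $\sum_kb_k=b$ and $Y_p\le X_p^{u_{\ell_m}}(x_p)$ for $p\in C_m$. □

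### 2.3 The Probability of an Overload

Fix a resource and a rate $u$. Put $\beta=\min\{u,1\}/4$ and $\lambda=u/24$, and define
$$g_p(y)=s_p\bigl(X_p^u(y)-y+\beta y(1-y)\bigr).$$
Suspension biases the rounding downward, and the last term sets part of this bias aside for later use. We first treat one page at one time.

**LEMMA 2.2.** *For all $y\in[0,1]$ we have $g_p(y)\le2/u$, and $\mathbf E\,e^{\nu g_p(y)}\le1$ for $0\le\nu\le u/12$.*

*Proof.* Write $X=X_p^u(y)$, $\varphi=\varphi_u(y)$, $z=1-y$ and $a=\nu s_p\le u/12$. If $uz\ge1$, then $X=0$ and $g_p(y)\le0$, and both statements hold.

Assume $uz<1$. Then $g_p(y)\le z+z/4\le2/u$. Also $1-\varphi=z(1+uy)$. It remains to show that $\mathbf E\,e^{a(X-y)}\le e^{-a\beta yz}$.

Suppose that $u\le2$. We have $\mathbf E(X-y)=-uyz$ and
$$\mathbf E(X-y)^2=\varphi z^2+(1-\varphi)y^2\le yz\,(z+y+uy^2)\le3yz .$$
The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\mathbf E\,e^{a(X-y)}\le e^{-ayz(u-3a)}$. This suffices, since $u-3a\ge\beta$.

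Suppose that $u>2$, so that $y>1/2$. Using $1-e^{-a}\ge a/(1+a)$, we get
$$\mathbf E\,e^{a(X-y)}=e^{az}\bigl(1-(1-\varphi)(1-e^{-a})\bigr)\le\exp\Bigl(-az\,\frac{uy-a}{1+a}\Bigr).$$
The last fraction is at least $(u/2-u/12)/(u/2+u/12)=5/7\ge\beta y$. □

The next lemma covers a set of pages over an interval of time. Its bound depends on how far the pages move, and not on the number of steps.

**LEMMA 2.3.** *Let $Q$ be a finite set of pages and $[t_0,t_1]$ a time interval. Let*
$$L=\sum_{t=t_0+1}^{t_1}\sum_{q\in Q}s_q|x_q(t)-x_q(t-1)|,\qquad G=\max_{t_0\le t\le t_1}\sum_{q\in Q}g_q(x_q(t)),$$
*and $\Lambda=\lambda\beta L$. Then $\ln\mathbf E\,e^{\lambda G}\le50(\sqrt\Lambda+\Lambda)$.*

*Proof.* For a nonempty set $J$ of times, let $x_q^J=\max_{t\in J}x_q(t)$ and $\Gamma_J=\sum_{q\in Q}g_q(x_q^J)$. Write $\Gamma$ for $\Gamma_{[t_0,t_1]}$. By independence and Lemma 2.2,
$$\mathbf E\,e^{\nu\Gamma}\le1\qquad\text{for }0\le\nu\le2\lambda. \tag{2.2}$$
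This settles the case $L=0$.

Suppose that $u\ge1$. The function $X_q^u$ is nondecreasing, and $-y+\beta y(1-y)$ is $\frac54$-Lipschitz. Hence $G\le\Gamma+\frac54L$, and (2.2) gives $\ln\mathbf E\,e^{\lambda G}\le\frac54\lambda L=5\Lambda$.

Now suppose that $u<1$ and $L>0$. Then $\varphi_u(y)=y-uy(1-y)$ is 2-Lipschitz, and
$$\mathbf E\,g_q(y)=-s_q(u-\beta)y(1-y)$$
is $us_q$-Lipschitz. Label each time by the movement of $Q$ since $t_0$, a number in $[0,L]$. Halving $[0,L]$ repeatedly gives nested partitions of the times. At depth $k$ there are at most $2^k$ nonempty pieces. At some finite depth $k^*$, the fractions of the pages in $Q$ are constant on every piece.

Let $J$ be a piece of depth $k\ge1$, with parent $J'$. Then $x^J\le x^{J'}$ and
$$\sum_qs_q(x_q^{J'}-x_q^J)\le\delta_k:=2^{1-k}L .$$
So $\mathbf E(\Gamma_J-\Gamma_{J'})\le u\delta_k$. The deviation of $\Gamma_J-\Gamma_{J'}$ from its mean is $-\sum_qs_q(I_q-\mathbf EI_q)$, where the variables
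$$I_q=X_q^u(x_q^{J'})-X_q^u(x_q^J)$$
are independent, take values in $\{0,1\}$, and satisfy $\mathbf EI_q\le2(x_q^{J'}-x_q^J)$.

Since $e^{-v}\le1-v+v^2/2$ for all $v\ge0$, we have $\mathbf E\,e^{-\nu s_q(I_q-\mathbf EI_q)}\le e^{\nu^2s_q^2\mathbf EI_q/2}$ for *every* $\nu\ge0$. Let $D_k$ be the maximum of $\Gamma_J-\Gamma_{J'}$ over the pieces $J$ of depth $k$. Summing over these pieces and using $s_q\le1$, we obtain
$$\ln\mathbf E\,e^{\nu D_k}\le k\ln2+\nu u\delta_k+\nu^2\delta_k\qquad\text{for all }\nu\ge0. \tag{2.3}$$

Telescoping along the pieces that contain a given time shows that $G\le\Gamma+\sum_{k=1}^{k^*}D_k$. Put $\zeta=\min\{1,\sqrt\Lambda\}$. Apply Hölder's inequality with weight $1/2$ for $\Gamma$ and weight $\pi_k=\zeta/(4k^3)$ for $D_k$. These weights sum to less than 1. By (2.2), and by (2.3) with $\nu=\lambda/\pi_k$,
$$\ln\mathbf E\,e^{\lambda G}\le\sum_{k\ge1}\Bigl(\pi_kk\ln2+\lambda u\delta_k+\frac{\lambda^2\delta_k}{\pi_k}\Bigr)\le\zeta+2\lambda uL+\frac{208\,\lambda^2L}{\zeta}.$$
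Here we used $\sum_kk^32^{-k}=26$. Finally, $\lambda uL=4\Lambda$, $\lambda^2L=\Lambda/6$ and $\Lambda/\zeta\le\sqrt\Lambda+\Lambda$. The lemma follows. □

We now combine the classes. The cost analysis needs a bound that survives conditioning on the random numbers of one page.

**LEMMA 2.4.** *Fix a class $j$, one of its phases, a level $\ell$ and a page $p\in C_j$. Conditioned on any values of $\theta_p$ and $\omega_p$, the probability that class $j$ is $\ell$-overloaded at some time of the phase is at most $\exp(13-u_\ell b_\ell/24)$.*

*Proof.* Take $u=u_\ell$. Let the phase begin at $t_0$, and put $F=F_j(t_0)$ and $V=\lambda\beta F$. Pages whose fraction is always 0 play no role and are ignored. For $m\le j$, let $G_m$ and $\Lambda_m$ be the quantities of Lemma 2.3 for the set $C_m\setminus\{p\}$ and this phase. The $G_m$ are independent of one another and of $(\theta_p,\omega_p)$.

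By the definition of a phase, $\Lambda_m\le4^{m-j}V/400$. So the numbers $h_m=50(\sqrt{\Lambda_m}+\Lambda_m)$ satisfy
$$\sum_{m\le j}h_m\le5\sqrt V+V/6 .$$
At any time $t$ of the phase, (2.1) gives $F_j(t)\ge2F/3$. Together with $g_p\le2/u$, this shows that for every $i\le j$,
$$\sum_{m=i}^je_m^\ell(t)\le\sum_{m=i}^jG_m+\frac2u-\frac23\beta F .$$
An overload thus implies that, for some $i$,
$$\sum_{m=i}^j(\lambda G_m-h_m)>\frac{ub_\ell}{24}-\frac1{12}+\frac V2-5\sqrt V\ \ge\ \frac{ub_\ell}{24}-13 .$$
By Lemma 2.3, the products $\prod_{m=i}^je^{\lambda G_m-h_m}$ for $i=j+1,j,j-1,\dots$ form a nonnegative supermartingale that starts at 1. Such a process ever exceeds $e^v$ with probability at most $e^{-v}$. □

### 2.4 The Cost

A class has level $\ell\ge1$ only if it was $(\ell-1)$-overloaded in its current phase. We have $u_{\ell-1}b_{\ell-1}/24=2^\ell\ln(8d)$. So, given any values of $\theta_p$ and $\omega_p$, the class of $p$ in a given resource has level $\ell$ at a given time with probability at most $q_\ell=e^{13}(8d)^{-2^\ell}$. Put
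$$U=\sum_{\ell\ge1}u_\ell q_\ell\le e^{13}\epsilon\sum_{\ell\ge1}4^\ell(8d)^{-\ell}\le e^{13}\epsilon/d. \tag{2.4}$$

**LEMMA 2.5.** $\mathbf E\,\mathrm{cost}(Y)\le\mathrm{cost}(x)+O(\epsilon)\,\mathrm{var}(x)$.

*Proof.* Suppose that $p$ is loaded at time $t$, and write $y=x_p(t-1)$ and $y'=x_p(t)$. One possibility is that $y\le\theta_p<y'$. The expected cost of all such events is $\mathrm{cost}(x)$.

Otherwise $\theta_p<y$, and some resource $r$ suspends $p$ at time $t-1$ but not at time $t$. Let $\ell$ be the level of the class of $p$ in $r$ at time $t-1$. There are three cases.

*Case 1: $\ell=0$.* The rate at time $t$ is at least $\epsilon$, so $\epsilon(1-y')<\omega_p\le\epsilon(1-y)$. This event does not depend on $r$, and its probability is at most $\epsilon(y'-y)^+$. Such loads cost at most $\epsilon\cdot\mathrm{cost}(x)$ in expectation.

*Case 2: $\ell\ge1$, and $t-1$ and $t$ lie in the same phase.* The level has not decreased, so $u_\ell(1-y')<\omega_p\le u_\ell(1-y)$. This condition has probability at most $u_\ell(y'-y)^+$. Given that it holds, the level is $\ell$ with probability at most $q_\ell$. Summing over $\ell$, this case has probability at most $U(y'-y)^+$ for each $r$.

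*Case 3: $\ell\ge1$, and a phase ends at time $t-1$.* We have $\theta_p<y$ and $\omega_p\le u_\ell(1-y)$. In the same way, this case has probability at most $Uy(1-y)$ for each $r$.

Fix $r$, and let $\mathrm{var}_r$ be the part of $\mathrm{var}(x)$ that is due to pages using $r$. Case 2 costs at most $U\,\mathrm{var}_r$ in expectation.

For Case 3, consider a phase $[t_0,t_1]$ of class $j$ with $t_1<n$. Its end costs at most $U8^{-j}F_j(t_1)$ in expectation. By (2.1) and the rule that ended the phase,
$$F_j(t_1)\le\tfrac{401}{400}F_j(t_0)\le401\,\bigl(\kappa_j(t_1+1)-\kappa_j(t_0)\bigr).$$
These bounds telescope over the phases of class $j$. Summing over $j$, Case 3 costs at most
$$401\,U\sum_j8^{-j}\kappa_j(n)=802\,U\sum_m8^{-m}\sum_t\mu_m(t)\le6416\,U\,\mathrm{var}_r .$$
The last step uses $8^{-m}s_p<8w_p$ for $p\in C_m$. Since $\sum_r\mathrm{var}_r\le d\cdot\mathrm{var}(x)$, the lemma follows from (2.4). □

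The same conditioning bounds the marginals. With $y=x_p(t)$, the probability that $\theta_p<y$ and some resource suspends $p$ at time $t$ is at most $(\epsilon+dU)\,y(1-y)$. We collect the results of this section.

**THEOREM 2.1.** *Let $A=(s_{rp})$ have entries in $[0,1]$ and at most $d$ nonzero entries per column. Let $x(0)$ be integral, and let $\epsilon=96\ln(8d)/b$. The algorithm of Figure 1 produces 0/1 vectors $Y(t)$ online such that:*

1. *always, $AY(t)\le Ax(t)+b$ in every row, and $Y_p(t)=x_p(t)$ whenever $x_p(t)\in\{0,1\}$;*
2. *$0\le x_p(t)-\mathbf E\,Y_p(t)\le O(\epsilon)\,x_p(t)(1-x_p(t))$;*
3. *$\mathbf E\,\mathrm{cost}(Y)\le\mathrm{cost}(x)+O(\epsilon)\,\mathrm{var}(x)$.*

If $x(0)=0$, then $\mathrm{var}(x)\le2\,\mathrm{cost}(x)$. This proves Theorem 1.1. Covering constraints are handled by taking complements.

**COROLLARY 2.1.** *Let $A$ and $\epsilon$ be as above, with finitely many columns. Any sequence $z(t)$ of vectors with entries in $[0,1]$ and $z(0)=0$ can be rounded online to 0/1 vectors $Z(t)$ such that always $AZ(t)\ge Az(t)-b$, while $\mathbf E\,Z(t)\le(1+O(\epsilon))z(t)$ and $\mathbf E\,\mathrm{var}(Z)\le(1+O(\epsilon))\,\mathrm{var}(z)$.*

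*Proof.* Round $x=1-z$ and put $Z=1-Y$. The first two claims follow from parts 1 and 2 of Theorem 2.1. The third follows from parts 2 and 3 and the identities
$$\mathrm{var}(Z)=2\,\mathrm{cost}(Y)+\sum_pw_pZ_p(n),\qquad\mathrm{var}(z)=2\,\mathrm{cost}(x)+\sum_pw_pz_p(n).\qquad\square$$

## 3 A Matching Lower Bound

We now prove Theorem 1.2. Let $S=1$ and $m=\lfloor\log_2(d+1)\rfloor=\Theta(\ln(2d))$. Pages have unit cost and belong to $m$ groups. There is one resource for each nonempty set $T$ of groups, so there are at most $d$ resources. A page has size 1 in $T$ if its group belongs to $T$, and size 0 otherwise. This forces the $m$ groups to share a single allowance $b$.

### 3.1 Small Additional Memory

Suppose that $b\le m/16$, and put $\delta=2b/m$. Each group has two pages, and resource $T$ has capacity $(2-\delta)|T|$. A round requests all $2m$ pages in a fixed order. In each group, the fractional solution holds the most recently requested page in full and the other page to the extent $1-\delta$. After the first round it pays $2m\delta=4b$ per round.

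Let $T$ be the set of groups of which an integral cache holds both pages. Then $2|T|\le(2-\delta)|T|+b$, so $|T|\le m/2$. At least $m/2$ pages are therefore missing at the start of every round, and each of them must be loaded during the round. Over many rounds the loss is at least
$$\frac m{8b}\ge1+\frac m{16b}.$$

### 3.2 Large Additional Memory

Suppose that $b>m/16$, and let $k$ be a positive integer to be chosen below. Resource $T$ has capacity $2k|T|+1$. If the algorithm's cache holds $h_g$ pages of group $g$, the constraint for $T=\{g:h_g>2k\}$ gives
$$\sum_g(h_g-2k)^+\le b+1. \tag{3.1}$$

Each round uses $4k$ new pages from every group. In each group, these pages are split uniformly at random into four sets $A,B,C,D$ of $k$ pages. The fractional solution drops the pages of earlier rounds. The round has three stages, and each stage is completed for all groups before the next one begins.

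1. All new pages are requested, in a fixed order. The fractional solution holds the current page in full and the earlier pages to the extent $1/2$.
2. It drops the pages of $B$. The pages of $A$ are requested and kept in full. The pages of $C\cup D$ are held to the extent $1/2$.
3. It drops the pages of $D$. The pages of $A\cup C$ are requested and kept in full.

This solution is feasible and costs at most $4km+km/2+km/2=5km$ per round. Stage 1 reveals nothing about the partition. Stage 2 does not reveal how $C\cup D$ is split.

**LEMMA 3.1.** *There is an absolute constant $a>0$ such that, in expectation, every online rounding algorithm spends at least $5km+am\sqrt k/2-(b+1)$ on the pages of one round.*

*Proof.* Consider one group. Let $P$ and $P'$ be its new pages in the cache after Stages 1 and 2. Put $h=|P|$, $h'=|P'|$ and $H=|P\cap(C\cup D)|$. Every new page has been loaded by the end of Stage 1. The number of later loads is at least
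$$|A\setminus P|+|A\setminus P'|+|C\setminus(P\cap P')| .$$
Given the history through Stage 1, the first term has mean $k-h/4$, and $H$ has mean $h/2$. Given the history through Stage 2, the third term has mean
$$k-H/2+|(P\setminus P')\cap(C\cup D)|/2 .$$
Let $R=|A\setminus P'|+|(P\setminus P')\cap(C\cup D)|$. The expected number of later loads is then at least
$$k+\tfrac12\,\mathbf E\,[\,2k-h+R\,].$$

The number $R$ counts the pages missing from $P'$ in a set of $k+H$ pages. Hence
$$R\ge(k+H-h')^+\ge(H-k)^+-(h'-2k)^+ .$$
Add pages to $P$ or remove pages from it, by a fixed rule, to obtain a set $P_0$ of exactly $2k$ new pages. Let $H_0=|P_0\cap(C\cup D)|$. Then $H\ge H_0-(2k-h)^+$, and so
$$2k-h+R\ge(H_0-k)^+-(h-2k)^+-(h'-2k)^+ .$$

The variable $H_0$ is hypergeometric, nonconstant and symmetric about $k$. Its largest point probability is $\binom{2k}k^2/\binom{4k}{2k}=O(1/\sqrt k)$. Therefore $\mathbf E(H_0-k)^+\ge a\sqrt k$ for an absolute constant $a>0$. Now sum over the groups, and apply (3.1) after Stage 1 and after Stage 2. □

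Choose $k=\lceil(4(b+1)/(am))^2\rceil$. The bound of Lemma 3.1 is then at least $5km\,(1+a/(20\sqrt k))$. Since $b>m/16$, we have $\sqrt k=O(b/m)$, so the loss is $1+\Omega(m/b)$. Independent repetition of the round makes any additive term negligible, and averaging yields a fixed input on which the bound holds. This completes the proof of Theorem 1.2.

On this input, an offline algorithm can keep $A\cup C$ from the start and pay $4km$ per round with no additional memory. The loss here is caused by rounding online, and not by an integrality gap.

## 4 Randomized Online Algorithms

### 4.1 From the Cost Model to the General Model

Consider the General Model with integer sizes. Cut each page $p$ into $s_p$ unit pieces of cost $w_p/s_p$. Replace each request to $p$ by a batch of requests to its pieces. We call the result the *sliced sequence*. Slicing is used in [2] for the case in which cost equals size.

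**THEOREM 4.1.** *Let $\mathcal A$ be any online algorithm for the Cost Model with cache size $M$, and let $b>0$. There is an online algorithm for the General Model with integer sizes that uses memory $M+(b+1)S$ and whose expected cost on every sequence is at most $1+O(1/b)$ times the expected cost of $\mathcal A$ on the sliced sequence.*

*Proof.* Fix the random choices of $\mathcal A$. Let $a_q(t)$ be the fraction of the pieces of $q$ in its cache after batch $t$. Put $x_q(t)=1$ for $q=\sigma_t$, and $x_q(t)=a_q(t)$ otherwise. This is a fractional solution with memory $M+S$.

We have $x(t-1)\ge a(t-1)$. During batch $t$, algorithm $\mathcal A$ loads every missing piece of $\sigma_t$, and at least a fraction $(a_q(t)-a_q(t-1))^+$ of any other page $q$. So $\mathrm{cost}(x)$ is at most the cost of $\mathcal A$. Apply Theorem 1.1 with independent random numbers. □

### 4.2 The Optimal Ratio with a Larger Cache

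The fractional algorithms below use the multiplicative rule of Bansal, Buchbinder and Naor [4, 5], with a potential function of the kind used in [3]. We include the analysis because we need the exact constant.

Fix $c>0$ and write $z_q=1-x_q$. On a request to $p$, a *multiplicative algorithm* sets $z_p=0$. It then raises the variables $z_q<1$ with $q\ne p$ continuously, at rates $a_q(z_q+c)/w_q$. The coefficients $a_q\ge0$ may vary during the process, and we put $a_q=0$ for all other pages.

**LEMMA 4.1.** *Let $K\ge1+c$. Fix an optimal integral solution, and let $O$ denote its cache after the current request. Suppose that*
$$\sum_qa_q(z_q+c)\le K\sum_{q\notin O}a_q$$
*at every moment. Then $\mathrm{cost}(x)\le K\ln(1+1/c)\cdot\mathrm{OPT}$.*

*Proof.* Let
$$\Phi=K\sum_{q\notin O}w_q\ln\frac{1+c}{z_q+c}.$$
Initially $\Phi=0$. At each request, let the optimal solution move first. Evicting $q$ raises $\Phi$ by at most $Kw_q\ln(1+1/c)$, and loading a page does not raise it. Setting $z_p=0$ has no effect on $\Phi$, since $p\in O$. During the continuous process, the algorithm evicts weight at rate $\sum_qa_q(z_q+c)$, and $\Phi$ falls at least as fast.

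Let $E$ and $E^*$ be the total weights evicted by the algorithm and by the optimal solution. At the end we have $E+\Phi\le K\ln(1+1/c)E^*$. The inequality $\ln v\ge1-1/v$ gives $\Phi\ge\sum_{q\notin O}w_qx_q$, and also $K\ln(1+1/c)\ge1$. Therefore
$$\mathrm{cost}(x)=E+\sum_qw_qx_q(n)\le K\ln(1+1/c)\Bigl(E^*+\sum_{q\in O}w_q\Bigr)=K\ln(1+1/c)\cdot\mathrm{OPT}.\qquad\square$$

**Algorithm Augmented($c$):** After setting $z_p=0$, consider the resources one at a time. While resource $r$ holds more than $(1+c)M_r$, raise the variables with coefficients $a_q=s_{rq}$.

The process ends because $p$ alone fits. To check the condition of Lemma 4.1, let $Q=\{q:z_q<1\}$ and $N=\sum_{q\in Q}s_{rq}$. While $r$ is overfull, $\sum_{q\in Q}s_{rq}z_q<N-(1+c)M_r$. Hence
$$\sum_qa_q(z_q+c)\le(1+c)(N-M_r).$$
The pages of $Q\setminus O$ differ from $p$ and have total size at least $N-M_r$. So the lemma applies with $K=1+c$, and the fractional ratio is at most
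$$\rho(c)=(1+c)\ln(1+1/c).$$

*Proof of Theorem 1.3.* Let $B=c\min_rM_r/S$, so that $\eta=\ln(2d)/B$. Put $\xi=\min\{\sqrt\eta,1/2\}$. Run Augmented($(1-\xi)c$), and round it by Theorem 1.1 with $b=\xi B$. Resource $r$ then holds at most
$$(1+(1-\xi)c)M_r+\xi BS\le(1+c)M_r .$$
By the concavity of the logarithm, $\rho((1-\xi)c)\le\rho(c)/(1-\xi)$. The rounding has loss $1+O(\eta/\xi)$. The product of these two bounds is $(1+O(\sqrt\eta+\eta))\rho(c)$.

For the lower bound we use the usual uniformly random requests, with unit sizes and costs. Put $T=\ln(1+1/c)$ and
$$a=\int_0^Tve^{-v}\,dv=1-(1+T)e^{-T}=\frac{1-cT}{1+c}.$$
Fix a small $\zeta>0$, and let $M\to\infty$. Draw a long sequence of independent uniform requests from $N=\lfloor(1-\zeta)M/a\rfloor$ pages. Any online algorithm faults on each request with probability at least
$$1-\frac{(1+c)M}N=1-\frac{1-cT}{1-\zeta}-o(1).$$

Offline, plan to keep a page between two consecutive requests to it exactly when they are at most $\tau=\lfloor TN\rfloor$ steps apart. After the first $\tau$ steps, the plan faults with probability $(1-1/N)^\tau=e^{-T}+o(1)$. Its expected occupancy at any time is at most
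$$1+N\sum_{g=2}^\tau(g-1)N^{-2}(1-1/N)^{g-1}=(a+o(1))N=(1-\zeta+o(1))M .$$
The occupancy depends on at most $2\tau+1$ requests, and changing one of them alters it by at most 2. By the bounded differences inequality [16], it exceeds its mean by $v$ with probability at most $\exp(-v^2/(4\tau+2))$. So it exceeds $M$ with probability $e^{-\Omega(N)}$. At such a time we keep only the requested page, at a price of at most $N$ further loads.

The offline cost per request is thus at most $e^{-T}+o(1)$. As $\zeta\to0$, the resulting lower bound on the ratio tends to $cT/e^{-T}=\rho(c)$. □

### 4.3 No Additional Memory

We finally prove Theorem 1.4. We assume that $S$ is a positive integer, and we use truncated sizes, as in knapsack cover inequalities [5, 10]. Let $Q=\{q:z_q<1\}$ and $D_r=\sum_{q\in Q}s_{rq}-M_r$. Call resource $r$ *unsafe* if
$$D_r>0\qquad\text{and}\qquad\sum_{q\in Q}\min\{s_{rq},D_r\}\,z_q<2D_r .$$

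**Algorithm Strict:** Take $c=1/M$. After setting $z_p=0$, repeat the following while some resource $r$ is unsafe. Raise the variables with coefficients $a_q=\min\{s_{rq},D_r\}$ until $r$ is safe or a page leaves $Q$.

The process ends, since $Q$ only shrinks and a safe resource stays safe while $Q$ is unchanged. For an unsafe resource we have $D_r\ge1$, and so
$$\sum_qa_q(z_q+c)\le2D_r+(M_r+D_r)/M\le4D_r .$$
The pages of $Q\setminus O$ have total size at least $D_r$, and this remains true when sizes are truncated at $D_r$. Lemma 4.1 with $K=4$ gives $\mathrm{cost}(x)\le4\ln(1+M)\cdot\mathrm{OPT}$.

For each resource $r$ and each $i=0,\dots,\lceil\log_2S\rceil$, create a row in which page $q$ has entry $\min\{s_{rq},2^i\}/2^i$. Apply Theorem 2.1 to these rows with $b=1/2$. A column has at most $d(1+\lceil\log_2S\rceil)$ nonzero entries, so the expected cost is as claimed in Theorem 1.4.

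It remains to check the capacities. The rounded cache contains the requested page and is a subset of $Q$. So there is nothing to prove if $D_r\le0$. Otherwise take the least $i$ with $2^i\ge\min\{D_r,S\}$, and put $\hat s_q=\min\{s_{rq},2^i\}$. Then $2^i<2D_r$ and $\hat s_q\ge\min\{s_{rq},D_r\}$. Since $r$ is safe, the guarantee for row $(r,i)$ gives
$$\sum_{q\in Q}s_{rq}(1-Y_q)\ge\sum_{q\in Q}\hat s_q(1-Y_q)\ge\sum_{q\in Q}\hat s_qz_q-2^{i-1}\ge2D_r-D_r=D_r .$$
The cache therefore holds at most $M_r$ in resource $r$. This proves Theorem 1.4. □

## 5 Concluding Remarks

We have determined the loss of online rounding up to the constant in $1+\Theta(\ln(2d)/b)$. Our constant is large. It would be useful to find the true one, especially for a single resource and a few spare pages.

Theorem 1.2 concerns algorithms that must follow an arbitrary fractional solution. A particular fractional algorithm may be easier to round, and we do not know whether the error term in Theorem 1.3 is necessary. We also do not know whether the dependence on $S$ can be removed from Theorem 1.4.

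Finally, the repair step only removes pages, so it treats packing constraints and covering constraints separately. Finding the best online rounding for sparse systems that contain both kinds remains open.

## References

[1] A. Adamaszek, A. Czumaj, M. Englert and H. Räcke. An $O(\log k)$-competitive algorithm for generalized caching. *ACM Transactions on Algorithms*, 15(1), 2019.

[2] S. Albers, S. Arora and S. Khanna. Page replacement for general caching problems. *Proc. 10th ACM-SIAM Symp. on Discrete Algorithms*, 1999.

[3] N. Bansal, N. Buchbinder and J. Naor. Towards the randomized $k$-server conjecture: A primal-dual approach. *Proc. 21st ACM-SIAM Symp. on Discrete Algorithms*, 2010.

[4] N. Bansal, N. Buchbinder and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 59(4), 2012.

[5] N. Bansal, N. Buchbinder and J. Naor. Randomized competitive algorithms for generalized caching. *SIAM Journal on Computing*, 41(2), 2012.

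[6] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48(5), 2001.

[7] S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak. Chasing positive bodies. *Proc. 64th IEEE Symp. on Foundations of Computer Science*, 2023. arXiv:2304.01889.

[8] A. Blum, C. Burch and A. Kalai. Finely-competitive paging. *Proc. 40th IEEE Symp. on Foundations of Computer Science*, 1999.

[9] N. Buchbinder, S. Chen and J. Naor. Competitive analysis via regularization. *Proc. 25th ACM-SIAM Symp. on Discrete Algorithms*, 2014.

[10] R.D. Carr, L.K. Fleischer, V.J. Leung and C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. 11th ACM-SIAM Symp. on Discrete Algorithms*, 2000.

[11] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. *Proc. 30th ACM-SIAM Symp. on Discrete Algorithms*, 2019. arXiv:1807.11538.

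[12] A. Cristi and A. Wiese. Better approximations for general caching and UFP-cover under resource augmentation. *Proc. 37th Symp. on Theoretical Aspects of Computer Science*, 2020.

[13] A. Fiat, R.M. Karp, M. Luby, L.A. McGeoch, D.D. Sleator and N.E. Young. Competitive paging algorithms. *Journal of Algorithms*, 12:685–699, 1991.

[14] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 39(4), 2014. arXiv:1205.0175.

[15] S. Irani. Page replacement with multi-size pages and applications to Web caching. *Proc. 29th ACM Symp. on Theory of Computing*, 701–710, 1997.

[16] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

[17] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15(3), 1987.

[18] A. Srinivasan. New approaches to covering and packing problems. *Proc. 12th ACM-SIAM Symp. on Discrete Algorithms*, 2001.

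[19] N.E. Young. On-line caching as cache size varies. *Proc. 2nd ACM-SIAM Symp. on Discrete Algorithms*, 241–250, 1991.

[20] N.E. Young. On-line file caching. *Proc. 9th ACM-SIAM Symp. on Discrete Algorithms*, 82–86, 1998.
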